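\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A One-Dimensional Proof of Differential Privacy\\ for Sparse Classification Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the privacy theorem of Wang and Zhang for sparse classification by the alternating direction method of multipliers (ADMM). Earlier proofs compute the density of a perturbed minimizer in $\R^p$ and compare Jacobian determinants. We use instead that one record only slides the noise along lines parallel to its feature vector. On each line the slide is an increasing map close to the identity, so it suffices to compare lengths of intervals. The proof contains no matrix and no second derivative. It gives the theorem with the constant $2.8$ replaced by $1$, and with no restriction on the ADMM parameter. We apply it to logistic regression with the $L_1$ and $L_{1/2}$ regularizers.
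\end{abstract}

\noindent\textbf{Keywords:} Differential privacy; Objective perturbation; ADMM; Sparse classification; Proximal map

\section{Introduction}

Classifiers are often trained on medical, financial or behavioral records, and a published classifier can reveal something about the people behind them. Differential privacy \cite{DMNS} limits this risk whatever else an attacker knows.

\begin{definition}
Two data sets of size $n$ are \emph{neighbors} if they differ in at most one record. A randomized algorithm $M$ is \emph{$\epsilon$-differentially private} if
\[
P(M(D)\in S)\le e^{\epsilon}\,P(M(D')\in S)
\]
for all neighbors $D,D'$ and all Borel sets $S$.
\end{definition}

We consider data $D=\{(x_i,y_i)\}_{i=1}^n$ with $x_i\in\R^p$ and $y_i\in\{-1,1\}$, and the problem
\begin{equation}\label{erm}
\min_w\ \frac1n\sum_{i=1}^nO(y_iw^Tx_i)+P_\lambda(w),
\end{equation}
where $O$ is a convex loss and $P_\lambda$ is a sparsity penalty, possibly nonconvex. Wang and Zhang \cite{WZ} solve \eqref{erm} by $K$ iterations of a perturbed ADMM, called DPSC, with ADMM parameter $c$ and noise parameter $\gamma$. Their main theorem \cite[Theorem 3]{WZ} says that if $\|x_i\|_2\le1$, $|O'|\le c_1$, $0\le O''\le c_2$ and $c\ge 2c_2/n$, then DPSC is $\epsilon$-differentially private with
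\begin{equation}\label{wz}
\epsilon=K\cdot\frac{2\gamma c_1+2.8c_2}{cn}.
\end{equation}

Two slips in the text of \cite{WZ} must be read correctly. First, its Theorem 3 prints $2.8c_1$, whereas its Lemma 2 and its Conclusions have $2.8c_2$ as in \eqref{wz}. Second, its pseudocode lists the noise before the loop, whereas its proof uses a fresh draw in every iteration. We follow the proof on both points. Section 4 shows that either slip, taken literally, makes the statement false.

The difficulty of the theorem lies in a single iteration, which is an instance of objective perturbation. Chaudhuri et al.\ \cite{CMS} analyzed this mechanism by a change of variables in $\R^p$ and an estimate for the determinant of a rank-two update. Kifer et al.\ \cite{KST} extended it to nonsmooth regularizers by smoothing and a limit theorem. Zhang et al.\ \cite{ZKL} bounded the privacy loss of a whole ADMM run, and \cite{WZ} also follows the rank-two route. For Gaussian noise, Redberg et al.\ \cite{RKW} and Dwork et al.\ \cite{DTZ} sharpened the analysis of adding or removing one record. The shortest argument we know is the one recorded by Watkins and Arora \cite[Section 4.2]{WA}. After the change of variables, they compare both Hessians with the Hessian of the $n-1$ shared records by the matrix determinant lemma.

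In this paper we keep the comparison with the shared records, but we never compute the density of the output. We compare the two probabilities one line at a time, using only the monotonicity of the gradient of a convex function. Section 2 is the complete proof. Sections 3 and 4 contain applications and examples, and the proof does not depend on them.

\section{Differential Privacy of the Sparse Classification Framework}

In this section we recall the algorithm, bound the effect of one record on one iteration, and then deduce the theorem. Throughout, $\|\cdot\|$ is the Euclidean norm.

\subsection{The perturbed ADMM algorithm}

Fix $c,\gamma>0$. Let $b_0,\dots,b_{K-1}$ be independent vectors in $\R^p$ with density proportional to $e^{-\gamma\|b\|}$. DPSC starts from $Z(0)$, $w(0)$ and $V(0)=0$, repeats the following steps for $k=0,\dots,K-1$, and outputs $w(K)$.

\medskip
\noindent Step 1: update $Z$,
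\[
Z(k+1)\in\argmin_Z\ P_\lambda(Z)+\frac c2\Big\|Z-w(k)+\frac{V(k)}c\Big\|^2.
\]
Step 2: update $w$,
\[
w(k+1)=\argmin_w\ \frac1n\sum_{i=1}^nO(y_iw^Tx_i)+\frac c2\Big\|Z(k+1)-w+\frac{V(k)}c\Big\|^2+c\,b_k^Tw.
\]
Step 3: update $V$,
\[
V(k+1)=V(k)+c\,\big(Z(k+1)-w(k+1)\big).
\]

\begin{assumption}
Every feature vector satisfies $\|x_i\|\le1$.
\end{assumption}

\begin{assumption}
The loss $O$ is convex and differentiable, $|O'|\le c_1$, and $O'$ is $c_2$-Lipschitz.
\end{assumption}

\begin{assumption}
The initial values are independent of the data and of the noise. Step 1 is carried out by a fixed Borel function of $(Z(k),w(k),V(k))$.
\end{assumption}

\begin{remark}
Assumption 2 is weaker than its counterpart in \cite{WZ}. Assumption 3 only makes the definition of the algorithm precise. We need no regularity of $P_\lambda$, and Step 1 need not be solved exactly.
\end{remark}

We write
\[
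\alpha=\frac{c_1}{cn},\qquad \beta=\frac{c_2}{cn},\qquad f_D(w)=\frac1{cn}\sum_{i=1}^nO(y_iw^Tx_i).
\]
Let $R_D(v)$ be the unique minimizer of the strongly convex function $f_D(w)+\frac12\|w-v\|^2$, so that
\begin{equation}\label{opt}
w=R_D(v)\iff w+\nabla f_D(w)=v.
\end{equation}
After dividing by $c$ and completing the square, Step 2 reads
\begin{equation}\label{step}
w(k+1)=R_D(u_k-b_k),\qquad u_k=Z(k+1)+V(k)/c.
\end{equation}
Convexity gives $(\nabla f_D(w)-\nabla f_D(w'))^T(w-w')\ge0$. For $w=R_D(v)$ and $w'=R_D(v')$, by \eqref{opt} this says
\begin{equation}\label{firm}
\|w-w'\|^2\le(v-v')^T(w-w').
\end{equation}
In particular $R_D$ is continuous.

\subsection{The privacy bound}

We first compare a data set with the one in which a single record has been erased.

\begin{lemma}\label{lem}
Suppose that Assumptions 1 and 2 hold. Fix $u\in\R^p$, and let $\mu_D$ be the law of $R_D(v)$ when $v$ has density $\rho(v)\propto e^{-\gamma\|v-u\|}$. Let $D_0$ be obtained from $D$ by replacing one feature vector $x_j$ with $0$. Then, for every Borel set $S$,
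\[
e^{-\gamma\alpha}\mu_{D_0}(S)\ \le\ \mu_D(S)\ \le\ (1+\beta)\,e^{\gamma\alpha}\mu_{D_0}(S).
\]
\end{lemma}

\begin{proof}
Let $a=y_jx_j$. We may assume $a\ne0$, since otherwise $D=D_0$. Fix a line $v_t=z+ta$ with $z\perp a$, and put
\[
w_t=R_{D_0}(v_t),\qquad \psi(t)=t+\frac{O'(a^Tw_t)}{cn}.
\]
Since $\nabla f_D(w)=\nabla f_{D_0}(w)+\frac1{cn}O'(a^Tw)\,a$, we have $w_t+\nabla f_D(w_t)=v_{\psi(t)}$. By \eqref{opt} and $|O'|\le c_1$,
\begin{equation}\label{slide}
R_D(v_{\psi(t)})=R_{D_0}(v_t),\qquad \|v_{\psi(t)}-v_t\|\le\alpha.
\end{equation}

For $s<t$, let $d=a^T(w_t-w_s)$. By $\|a\|\le1$ and \eqref{firm}, $d^2\le\|w_t-w_s\|^2\le(t-s)\,d$, so $0\le d\le t-s$. As $O'$ is nondecreasing and $c_2$-Lipschitz,
\[
t-s\ \le\ \psi(t)-\psi(s)\ \le\ (1+\beta)(t-s).
\]
Thus $\psi$ is an increasing bijection of $\R$ that multiplies the length of every interval, and hence of every Borel set, by a factor between $1$ and $1+\beta$. Equivalently, for every Borel function $\phi\ge0$,
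\begin{equation}\label{stretch}
\int\phi(\psi(t))\,dt\ \le\ \int\phi(t)\,dt\ \le\ (1+\beta)\int\phi(\psi(t))\,dt.
\end{equation}

Now take $\phi_D(t)=\rho(v_t)\,\mathbf 1\{R_D(v_t)\in S\}$. By \eqref{slide} and the triangle inequality, $\phi_D(\psi(t))$ lies between $e^{-\gamma\alpha}\phi_{D_0}(t)$ and $e^{\gamma\alpha}\phi_{D_0}(t)$. So \eqref{stretch} gives
\[
e^{-\gamma\alpha}\int\phi_{D_0}\,dt\ \le\ \int\phi_D\,dt\ \le\ (1+\beta)\,e^{\gamma\alpha}\int\phi_{D_0}\,dt.
\]
Integrating over $z$ proves the lemma, because $\mu_D(S)=\|a\|\int_{a^\perp}\int_\R\phi_D\,dt\,dz$ by Fubini's theorem, and likewise for $D_0$.
\end{proof}

\begin{theorem}\label{main}
Suppose that Assumptions 1--3 hold. For every $c>0$, the whole sequence of iterates of DPSC, and in particular its output, is $\epsilon$-differentially private with
\[
\epsilon=K\Big(\frac{2\gamma c_1}{cn}+\ln\Big(1+\frac{c_2}{cn}\Big)\Big)\ \le\ K\cdot\frac{2\gamma c_1+c_2}{cn}.
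\]
Hence DPSC satisfies the bound \eqref{wz}.
\end{theorem}

\begin{proof}
Erasing the record in which two neighbors $D,D'$ differ gives the same function $f_{D_0}$, and so the same law $\mu_{D_0}$. By Lemma \ref{lem}, for every $u$,
\begin{equation}\label{one}
\mu_D\ \le\ (1+\beta)\,e^{\gamma\alpha}\mu_{D_0}\ \le\ (1+\beta)\,e^{2\gamma\alpha}\mu_{D'}\ =\ e^{\epsilon/K}\mu_{D'}.
\end{equation}
The states $(Z(k),w(k),V(k))$ form a Markov chain whose initial law does not depend on the data. Steps 1 and 3 do not use the data either. So by \eqref{step} and \eqref{one}, the transition kernel under $D$ is at most $e^{\epsilon/K}$ times the kernel under $D'$, from every state. The probability of a set of trajectories is the iterated integral of its indicator against the initial law and $K$ kernels. It is therefore at most $e^\epsilon$ times as large under $D$ as under $D'$.
\end{proof}

\begin{remark}
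Matching the two noise vectors that give the same minimizer, as in \eqref{slide}, is the idea of \cite{CMS}. The comparison through the shared records and the term $\ln(1+\beta)$ appear in \cite{WA}, and the latter also in \cite{DTZ}. For twice continuously differentiable losses their calculation gives the constant of Theorem \ref{main}, so we do not claim the constant as new. The projection of Gaussian noise on the feature vector is used in \cite{RKW} to bound the ratio of noise densities, alongside a determinant bound. Inequality \eqref{firm} is the classical firm nonexpansiveness of proximal maps \cite{Moreau}. The last step of the theorem is the usual composition argument, and the observation that only Step 2 needs noise is from \cite{WZ}. Our contribution is the reduction to lines in Lemma \ref{lem}, which we have not seen elsewhere.
\end{remark}

\begin{remark}
Even the shortest determinant proof has to check that $w\mapsto w+\nabla f_D(w)$ is a diffeomorphism, apply the change of variables theorem in $\R^p$, compute the Hessians, apply the matrix determinant lemma, and bound an inverse Hessian. Here the scalar inequality $d^2\le(t-s)d$ and Fubini's theorem replace all of these steps.

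The argument also works where the output has no density. Add to $f_D$ any data-independent proper closed convex function $r$, such as an $L_1$ penalty or a convex constraint. Then \eqref{opt} becomes $v-w-\nabla f_D(w)\in\partial r(w)$. Inequality \eqref{firm} still holds because $\partial r$ is monotone, and \eqref{slide} still holds because $v_{\psi(t)}-\nabla f_D(w_t)=v_t-\nabla f_{D_0}(w_t)$. So \eqref{one} follows as before, without the smoothing and the limit theorem used for this purpose in \cite{KST}.
\end{remark}

\section{Applications}

In this section we take the logistic loss $O(s)=\ln(1+e^{-s})$. It satisfies Assumption 2 with $c_1=1$ and $c_2=1/4$, so only Step 1 has to be examined.

\subsection{Logistic regression with $L_1$ regularizer}

For $P_\lambda(Z)=\lambda\|Z\|_1$, Step 1 is $Z(k+1)=\sigma(w(k)-V(k)/c)$, where the soft threshold
\[
\sigma(q)=\operatorname{sign}(q)\max\{|q|-\lambda/c,\,0\}
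\]
acts on each coordinate. This rule is continuous and does not use the data.

\subsection{Logistic regression with $L_{1/2}$ regularizer}

For $P_\lambda(Z)=\lambda\sum_i|Z_i|^{1/2}$, Step 1 is carried out in \cite{WZ} by a fixed number of reweighted $L_1$ steps. Each is a soft threshold whose levels are Borel functions of the preceding iterate. The resulting rule is again Borel and does not use the data. Theorem \ref{main} therefore gives the following.

\begin{corollary}
With either regularizer, and for all $c,\gamma>0$, DPSC for logistic regression is $\epsilon$-differentially private with $\epsilon=K(8\gamma+1)/(4cn)$.
\end{corollary}

The corresponding bound in \cite[Theorem 4]{WZ} is $K(8\gamma+2.8)/(4cn)$. Like the proof given there, ours concerns the exact minimizer in Step 2. Stopping an inner gradient descent after finitely many steps is a separate question, studied for Gaussian noise in \cite{WA}.

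\section{Examples}

The two examples below justify the reading of \cite{WZ} adopted in the Introduction. Both have $p=1$ and $P_\lambda(Z)=\lambda|Z|$. Both use smooth losses with $O''>0$. This is the sense in which the ``strong convexity'' assumed in \cite{WZ} must be taken, since $O'$ is bounded and the logistic loss is to be included.

\subsection{The bound for one iteration is sharp}

Let $K=1$, $c_1,c_2>0$ and $|w(0)|\le\lambda/c$, so that $u_0=0$. Let $D_\pm$ have $y_1x_1=\pm1$, and the same other records, all with $x_i=0$. By \eqref{opt}, the output under $D_\pm$ has the continuous density
\[
q_\pm(w)=\frac\gamma2\exp\Big(-\gamma\Big|w\pm\frac{O'(\pm w)}{cn}\Big|\Big)\Big(1+\frac{O''(\pm w)}{cn}\Big).
\]
For $0<\eta\le1/2$, choose a loss with
\[
O'(s)=-c_1+\eta c_1\Big(1+\tanh\frac{c_2(s-\alpha)}{\eta c_1}\Big).
\]
Then $|O'|\le c_1$, $0<O''\le c_2$ and $O''(\alpha)=c_2$. As $\eta\to0$, we have $O'(\pm\alpha)\to-c_1$ and $O''(-\alpha)\to0$. Hence
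\[
q_+(\alpha)/q_-(\alpha)\longrightarrow(1+\beta)\,e^{2\gamma\alpha}.
\]
So for $K=1$, no $\epsilon$ smaller than that of Theorem \ref{main} is valid for all admissible losses. In particular, the bound printed with $2.8c_1$ fails for $K=1$ when $2.8\alpha<\ln(1+\beta)$. When $2.8\alpha\ge\ln(1+\beta)$, as for the logistic loss, it follows from Theorem \ref{main} for every $K$.

\subsection{The noise must be redrawn}

Let $K=2$, let $O$ be the logistic loss, and suppose that the same $b$ is used in both iterations. Condition on the initial values, which determine $Z(1)$. Since $V(1)/c=Z(1)-w(1)$, equations \eqref{opt} and \eqref{step} give
\begin{align*}
w(1)+f_D'(w(1))&=Z(1)-b,\\
w(2)+f_D'(w(2))&=\sigma\big(2w(1)-Z(1)\big)+f_D'(w(1)).
\end{align*}
If all $x_i=0$, then $f_D'=0$ and $w(2)=\sigma(Z(1)-2b)$, which is zero with positive probability.

Now change $x_1$ to $1$. Then $f_D'$ is strictly increasing, so $w(2)$ is strictly increasing in $w(1)$, and $w(1)$ is strictly decreasing in $b$. Thus $w(2)=0$ has probability zero. With a single draw, the algorithm is therefore not $\epsilon$-differentially private for any finite $\epsilon$.

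\section{Conclusions}

We have proved the privacy theorem of \cite{WZ} by an argument on the real line. Adding one record moves the noise by at most $c_1/(cn)$ along a fixed direction, and stretches lengths in that direction by a factor between $1$ and $1+c_2/(cn)$. These two facts give the two terms of the bound $K\big(2\gamma c_1/(cn)+\ln(1+c_2/(cn))\big)$. The bound holds for every $c>0$ and every penalty, and it cannot be improved for a single iteration.

\end{document}
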